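# Optimal Dominant-Strategy Auctions on Acyclic Markets: Tight Revenue Certificates for Two-Item Exponential Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Few revenue-optimal multi-item auctions under dominant-strategy incentive compatibility (DSIC) are known for competing bidders with continuous values. We solve a family of such problems with any number of bidders and items. Each bidder either has i.i.d. exponential values for a publicly known pair of items, or has a regular value for one item. Bidders are additive and independent, and the graph joining them to their items has no cycle. The optimal auction is deterministic, and its allocation is unique up to null sets. It passes marginal revenues along the graph and offers each bidder an explicit menu of at most three prices. We prove optimality among all randomized DSIC, individually rational mechanisms by constructing a dual flow with zero gap. The main tool is a sufficient condition on a single buyer that yields such a certificate on every acyclic market. For markets with cycles in which all bidders have unit-mean exponential values for two items, we give a DSIC auction whose loss per bidder decays exponentially in the girth, up to a factor logarithmic in the maximum degree.

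## 1 Introduction

Myerson [1981] reduces the sale of one item to a separate pricing problem for each bidder. The pricing problem converts her value into a marginal revenue, and the highest positive marginal revenue wins [Bulow and Roberts, 1989]. The resulting auction is DSIC and is optimal for any number of bidders.

With several items and several bidders, exact DSIC solutions are scarce. They exist for i.i.d. two-point values [Yao, 2017; Liu et al., 2026]. For continuous values, Okada and Mikami [2026] solve the case of two bidders and two items with values uniform on $[c,c+1]$, when $c\ge 91/15$ or when both items must be sold.

Jiang, Parkes, and Wang [2026] approach the problem through its dual. A dual solution consists of one flow on a bidder's type space for each profile $v_{-i}$ of her rivals. They learn the map from profiles to flows with a neural network. For two uniform items they certify gaps of 1.8% with two bidders and 3.7% with three. Evaluating their certificate requires enumerating a grid of profiles. Their work raises two questions. How should the flow depend on $v_{-i}$? Can the gap be closed in markets of arbitrary size?

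We answer both for a class of *acyclic markets*. Join each bidder to the items she is publicly known to want, and suppose that this graph is a forest. Examples are bidders who want adjacent licenses along a corridor, or who compete for one common item while each also wants an item of her own. Any number of bidders may want the same item.

Our main result (Theorem 8) gives the optimal DSIC auction when each bidder has either i.i.d. exponential values for two items or a regular value for one. The profile $v_{-i}$ matters only through one number per item, which is the best rival bid. Bidder $i$ is offered the menu that a monopolist would offer if these numbers were production costs. Her own bid for an item is the highest cost at which that monopolist would still sell it to her. On a forest these definitions are not circular.

The difficulty is optimality. A bidder's virtual value depends on the rival bids, so the winner of an item need not have the highest virtual value for it. We require each virtual value to lie at least *halfway* from the best rival bid towards the bidder's own bid. The average of the two highest bids then separates the winner from all losers. This condition concerns one buyer at a time, and it suffices in any dimension (Theorem 5). We verify it for two exponential values, at every cost vector, with an explicit flow.

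For two-item bidders with unit-mean exponential values, the solution also extends approximately to markets with few short cycles (Theorem 9). In particular, it gives an asymptotically optimal auction for sparse random markets of such bidders.

Our results do not solve markets in which two bidders want the same two items. They therefore leave the uniform benchmarks of Jiang et al. open.

### 1.1 Related Work

Our dual solutions are continuous versions of the flows of Cai, Devanur, and Weinberg [2016]. The DSIC form is that of Jiang et al. [2026], who credit its discrete formulation to Weinberg, Xue, and Ryu; see also Zuo [2017]. Vector fields serve as dual variables in Giannakopoulos and Koutsoupias [2014] and Kolesnikov et al. [2022].

The closest exact result is that of Okada and Mikami [2026], who also construct rival-dependent fields that are tight at a deterministic auction. Their market is a cycle, so neither result contains the other. Yin [2026] characterizes the optimal Bayesian auction for uniform values and shows that DSIC auctions earn strictly less. To our knowledge, Theorem 8 is the first exact DSIC optimum with arbitrarily many competing bidders who each have independent continuous values for more than one item.

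The closest antecedent of our auction is the marginal revenue mechanism of Alaei, Fu, Haghpanah, and Hartline [2013]. Their agents interact through whether they are served, and the mechanism is Bayesian optimal when agents are *revenue linear*. Our bidders compete on two items at once, and our auction can earn strictly less than the Bayesian optimum (Section 6.2). Other reductions to simpler problems are Bayesian [Cai, Daskalakis, and Weinberg, 2012] or approximate [Yao, 2015].

One buyer with exponential values and no production costs is treated by Daskalakis, Deckelbaum, and Tzamos [2013] and Giannakopoulos [2015]. Our order of computation is that of belief propagation [Pearl, 1988]. The passage to graphs with cycles follows the correlation-decay approach of Gamarnik, Goldberg, and Weber [2014].

## 2 Preliminaries

**Markets, DSIC, and IR.** There are $n$ additive bidders and $m$ items. Bidder $i$ wants a publicly known set $J_i$ of items and has no value for the others. Her values $v_i\in\mathbb R_+^{J_i}$ have finite mean and are independent across bidders. The *interest graph* joins $i$ to each $j\in J_i$. The market is *acyclic* if this bipartite graph is a forest.

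A mechanism consists of measurable allocation probabilities $x_{ij}(v)\ge0$ for $j\in J_i$, with $\sum_i x_{ij}(v)\le1$, and integrable payments $p_i(v)$. It is DSIC if, for every $v_{-i}$, a truthful report maximizes $v_i\cdot x_i-p_i$. It is individually rational (IR) if truthful utility is nonnegative at every profile. We write $\mathrm{Rev}$ for the supremum of expected revenue over DSIC, IR mechanisms. Fixing $v_{-i}$ leaves an incentive compatible (IC), IR mechanism for one buyer.

**Bidders.** A *two-item exponential bidder* has two independent exponential values with a common mean. The mean may differ between bidders. A *regular one-item bidder* has a continuous positive density $f$ on an interval $[0,\bar v)$, with $\bar v\le\infty$, and a strictly increasing virtual value $\varphi=v-(1-F)/f$.

**Flow Conservation and Virtual Values.** Consider one buyer with density $f(v)=e^{-v_1-v_2}$ on $\mathbb R_+^2$, and write $\partial_j=\partial/\partial v_j$. Call a measurable field $c=(c_1,c_2)$ *admissible* if each $c_j$ is locally Lipschitz on almost every half-line parallel to axis $j$, and $c_j$ and $\partial_jc_j$ grow at most linearly. The following is a standard form of weak duality.

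**Lemma 1 [Weak Duality].** *Let $c$ be admissible and satisfy, almost everywhere,*
$$\sum_j(c_j-\partial_jc_j)\le1,\qquad c_j\ge0\ \text{ on }\{v_j=0\}.\tag{1}$$
*Put $\Phi=v-c$. Every IC, IR mechanism satisfies $\mathbb E[p]\le\mathbb E[\Phi\cdot x]$. Equality holds if (1) is tight almost everywhere that the buyer's utility is positive.*

*Proof.* The utility $U$ is nonnegative and Lipschitz, and $\nabla U=x$ almost everywhere. Integrating by parts along each half-line gives
$$\mathbb E[c\cdot\nabla U]=\mathbb E\Big[U\sum_j(c_j-\partial_jc_j)\Big]-\sum_j\int_{v_j=0}Uc_jf\le\mathbb E[U].$$
Now use $p=v\cdot x-U$. ∎

## 3 Methodology

We first state the single-buyer condition and show that it solves every acyclic market. We then construct menus and bids for exponential bidders. Section 4 verifies the condition for them.

### 3.1 Bids and Midpoint Certificates

Consider one buyer who wants a set $J$ of any size.

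**Definition 2 [Bid System].** A bid system specifies an IC, IR mechanism $(x^a,p^a)$ for each cost vector $a\in\mathbb R_+^J$, with $p^a\ge0$, and bids $b_j(v;a_{-j})\in[0,\|v\|_1]$. These are jointly measurable and satisfy
$$x^a_j(v)=\mathbf 1\{b_j(v;a_{-j})>a_j\}\qquad\text{for all }v,a,j.$$
For each $a_{-j}$, the law of $b_j(v;a_{-j})$ has no atom in $(0,\infty)$.

**Definition 3 [Midpoint Certificate].** Put $\pi_j=(a_j+b_j(v;a_{-j}))/2$. A midpoint certificate at $a$ is an integrable field $\Phi(v)$ such that:

1. $\mathbb E[p]\le\mathbb E[\Phi\cdot x]$ for every IC, IR mechanism, with equality for $(x^a,p^a)$;
2. almost surely, $\Phi_j>\pi_j$ when $x^a_j=1$, and $\Phi_j<\pi_j$ when $x^a_j=0$.

A certificate implies that every IC, IR mechanism satisfies
$$\mathbb E[p-p^a]\le\mathbb E[\Phi\cdot(x-x^a)]\le\mathbb E[\pi\cdot(x-x^a)].\tag{2}$$
The last inequality is strict unless $x=x^a$ almost surely. It also holds with $a$ in place of $\pi$, so $(x^a,p^a)$ maximizes profit at costs $a$. We denote this profit by $\Pi(a)=\mathbb E[p^a-a\cdot x^a]$.

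**Lemma 4 [One Item].** *A regular one-item bidder has a bid system with a midpoint certificate at every cost.*

*Proof.* Post the price $\varphi^{-1}(a)$, or make no offer if there is no such price. Take $b=\max(\varphi,0)$ and $\Phi=\varphi$. Condition 1 is Myerson's payment identity. Condition 2 holds whenever $\varphi\ne a$. ∎

### 3.2 The Message-Passing Auction

Give each bidder of an acyclic market a bid system $b^{(i)}$. For every edge $(i,j)$ define
$$a_{ij}=\max_{k\ne i:\ j\in J_k}b_{kj},\qquad b_{ij}=b^{(i)}_j\big(v_i;(a_{ij'})_{j'\in J_i\setminus\{j\}}\big),\tag{3}$$
where an empty maximum is zero.

Deleting the edge $(i,j)$ splits its tree into two parts. By induction on the size of the parts, (3) determines $a_{ij}$ from the reports on the side of $j$, and $b_{ij}$ from those on the side of $i$. One sweep towards a root and one sweep back compute all messages, with one bid evaluation per edge.

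The **message-passing auction** $(x^*,p^*)$ runs bidder $i$'s single-buyer mechanism at the costs $a_i=(a_{ij})_{j\in J_i}$.

**Theorem 5 [Reduction to One Buyer].** *Suppose that the market is acyclic and that each bidder has a bid system with a midpoint certificate at every cost vector. Then the message-passing auction is feasible, DSIC, IR, and optimal. Every optimal mechanism has the same allocation almost surely. Moreover,*
$$\mathrm{Rev}=\sum_i\mathbb E[\Pi_i(a_i)]+\sum_j\mathbb E[\text{second-highest bid on }j],\tag{4}$$
*where a missing bid counts as zero.*

*Proof.* The vector $a_i$ depends only on $v_{-i}$, so the auction is DSIC and IR. Bidder $i$ receives $j$ exactly when $b_{ij}$ is positive and exceeds all rival bids. Hence the auction is feasible at every profile.

Let $(x,p)$ be any DSIC, IR mechanism, and put $\pi_{ij}=(a_{ij}+b_{ij})/2$. Apply (2) conditionally on $v_{-i}$ and sum over bidders:
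$$\mathbb E\sum_i(p_i-p_i^*)\le\mathbb E\sum_j\sum_i\pi_{ij}(x_{ij}-x^*_{ij}).$$
Fix $j$. A tie for a positive highest bid has probability zero, by Definition 2 applied conditionally on $v_{-i}$. If all bids are zero, then all $\pi_{ij}$ vanish. Otherwise the winner's $\pi_{ij}$ is the average of the two highest bids. A loser's is the average of the highest bid and her own, which is no larger. Therefore, almost surely,
$$\sum_i\pi_{ij}(x_{ij}-x^*_{ij})\le0.\tag{5}$$
This proves optimality, and strictness in (2) proves uniqueness. Finally, the winner's cost $a_{ij}$ is the second-highest bid, which gives (4). ∎

The same comparison shows that each item almost surely goes to the bidder with the highest virtual value when that value is positive, and is otherwise unsold. The certificate thus has zero gap.

### 3.3 Menus for Exponential Bidders

Rescaling all monetary quantities preserves Definitions 2 and 3, so we take the mean to be one. Given costs $a_1,a_2\ge0$, define $\gamma\in(0,1)$ and $w_1,w_2\ge0$ by
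$$a_j=w_j-\gamma(1-e^{-w_j}),\qquad g(\gamma):=1+\frac1{1-\gamma}-\frac1\gamma=e^{-w_1}+e^{-w_2}.\tag{6}$$
The menu offers the bundle, item 1, and item 2 at the respective prices
$$P=a_1+a_2+1+\gamma,\qquad P_1=P-w_2,\qquad P_2=P-w_1.\tag{7}$$
Write $q_j=e^{-w_j}$, $d_j=1-\gamma q_j$, and $\delta=\gamma/(1-\gamma)$. Substitution gives
$$P_1=a_1+1+\gamma q_2,\qquad P_1+P_2-P=P-w_1-w_2=\delta.$$
Thus $\delta$ is the bundle discount. At zero costs the menu is pure bundling at the price $(1+\sqrt5)/2$. Every statement below about item 1 has a symmetric version for item 2.

**Lemma 6 [Pass-Through].** *System (6) has a unique solution. It is smooth in $a$ and satisfies $3/8<\gamma\le(\sqrt5-1)/2<5/8$. Let a dot denote $\partial/\partial a_1$, and let $\varepsilon_j=-\partial\gamma/\partial a_j$. Then*
$$0<\varepsilon_j\le\frac{q_j}{8d_j}\le\frac13,\qquad\dot P=1-\varepsilon_1,\qquad\dot w_1=\frac{1-(1-q_1)\varepsilon_1}{d_1},\qquad\dot w_2=-\frac{(1-q_2)\varepsilon_1}{d_2}.\tag{8}$$
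*Furthermore,*
$$\dot P_1\ge\dot P\ge\frac1{2-\gamma},\qquad0<\frac1{\dot w_1}<1-\frac{q_1}4\le2(1-\gamma),\qquad\dot P_2<0,\tag{9}$$
*and $\dot P>1/(2-\gamma)$ when $a_1>0$.*

The proof is in Appendix A.

Since $\delta>0$, the two singletons are never both utility-maximizing. We let the buyer take her smallest utility-maximizing set. It contains item 1 exactly when
$$v_1>\tau_1(v_2;a):=\max\{w_1,\min(P_1,P-v_2)\}.\tag{10}$$
By Lemma 6, $\tau_1$ increases in $a_1$ at rate at least $2/3$. Define $b_1(v;a_2)$ as the cost $a_1\ge0$ at which $\tau_1=v_1$, and as zero if there is none.

This is a bid system. Indeed, $b_1\le v_1$ because $\tau_1\ge w_1\ge a_1$, and each positive level set of $b_1$ is a curve.

For the rest of this section and the next, fix $a$ and write
$$s=v_1-w_1,\quad z=v_2-w_2,\quad u=v_1+v_2-P=s+z-\delta,\quad r_j=\max(u,v_j-P_j).$$
Item 1 is bought exactly when $s>0$ and $r_1>0$. Define the *half-margin*
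$$h_j=(b_j-a_j)/2.$$
It satisfies $h_j\ge-a_j/2$ and increases in $v_j$ at rate at most $3/4$. We compare it with the increasing convex function
$$\omega(t)=\frac{t+(1-\gamma)(e^t-1)}2,\qquad\text{which satisfies}\qquad\omega'(t)-\omega(t)=\frac{2-\gamma-t}2.\tag{11}$$

**Lemma 7 [Margin Bounds].**

*(a) If $v_1>\tau_1$, then $h_1<\omega(r_1)$ and $h_1<\int_0^s\min(1-\gamma+t/8,\,1)\,dt$.*

*(b) If $v_1<\tau_1$, then $h_1>\min\{(1-\gamma)s,\ \omega(r_1)\}$. If also $v_2\le P_2$, then $h_1>\omega(r_1)$.*

*Proof.* Let tildes denote quantities at the costs $(a_1+2y,a_2)$, where $y\ge-a_1/2$. Put $t=\tilde P-P$ and $\sigma=\tilde w_1-w_1$. Both increase with $y$ and have its sign.

Since $\tilde\gamma=\gamma+t-2y$, (9) gives
$$\frac{dy}{dt}-y\le\frac{2-\gamma-t}2,$$
strictly except at zero cost. By (11), $e^{-t}(y-\omega(t))$ is strictly decreasing. Hence $y<\omega(t)$ for $y>0$, and $y>\omega(t)$ for $y<0$.

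Also by (9), $dy/d\sigma<(1-q_1e^{-\sigma}/4)/2$. For $\sigma>0$ this is at most $\min(1-\gamma+\sigma/8,1)$. For $\sigma<0$ it is at most $1-\gamma$, so $y>(1-\gamma)\sigma$.

Now take $y=h_1$. In case (a), $y>0$ and $v_1=\tilde\tau_1$. Since $\tilde P_1-P_1\ge t$, (10) gives $s\ge\sigma$ and $r_1\ge t$. Both bounds follow.

In case (b), the claimed lower bounds are negative, so we may assume $y<0$. Then $v_1\le\tilde\tau_1$ and $\tilde P_1-P_1\le t$. By (10), either $s\le\sigma$ or $r_1\le t$, which gives the first bound. If $v_2\le P_2$, then $v_2\le\tilde P_2$ by (9). In that case $\tilde\tau_1=\min(\tilde P_1,\tilde P-v_2)$, so $r_1\le t$. ∎

## 4 Tight Upper Bound on Revenue under Exponential Values

**Theorem 8 [Optimal Auction].** *Consider an acyclic market of independent bidders, each a two-item exponential bidder or a regular one-item bidder. The message-passing auction, with the menus (7) scaled by the means and the posted prices of Lemma 4, maximizes revenue among all randomized DSIC, IR mechanisms. Its revenue is (4), and the optimal allocation is unique up to null sets.*

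By Theorem 5 and Lemma 4, it suffices to construct a midpoint certificate for the menu (7) at every $a$. Write $\Phi=a+\psi$, so that $c=v-a-\psi$. Conditions (1) become
$$\mathcal D\psi:=\partial_1\psi_1+\partial_2\psi_2-\psi_1-\psi_2\le2-\gamma-u,\qquad\psi_j\le-a_j\ \text{ on }\{v_j=0\}.\tag{12}$$
We build $\psi$ separately on each region of the menu, with three properties:

- **(F)** Conditions (12) hold, with equality wherever something is bought.
- **(C)** $\psi_j=0$ on each boundary across which $x^a_j$ changes.
- **(M)** Almost everywhere, $\psi_j>h_j$ if $j$ is bought and $\psi_j<h_j$ otherwise.

### 4.1 The Bundle Region

This region is $\{s,z,u\ge0\}$. On it, $r_1=r_2=u$. Let $t_0=\ln(1+\delta)=-\ln(1-\gamma)$, and let $T$ be the inverse of the increasing function
$$S(t)=\tfrac12\Big(t+\min\{(1+\delta)(1-e^{-t}),\ \delta\}\Big),\qquad t\ge0.$$
The minimum switches branches at $t_0$. Hence $T(s)\ge2s-\delta$, with equality exactly when $T(s)\ge t_0$. Define
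$$\nu(s)=\begin{cases}\omega(T(s)),&T(s)\le t_0,\\ (T(s)+\gamma)/2,&T(s)\ge t_0.\end{cases}$$
The two expressions agree at $t_0$. Differentiating each gives
$$\nu'=\min\{(1-\gamma)e^{T},1\}=1-\gamma+2\nu-T.\tag{13}$$
On the half $s\le z$, set
$$\psi=\begin{cases}(\omega(u),\ \omega(u)),&u<T(s),\\ (\nu(s),\ \nu(s)+u-T(s)),&u\ge T(s).\end{cases}\tag{14}$$

On this half $u\ge2s-\delta$, so the first case occurs only when $T(s)<t_0$. The two cases therefore join continuously. On the diagonal $s=z$ we have $u\le T(s)$, so $\psi_1=\psi_2$. Exchanging $(s,\psi_1)$ with $(z,\psi_2)$ extends $\psi$ to a Lipschitz field on the whole region.

**(F) and (C).** In the first case of (14), $\mathcal D\psi=2-\gamma-u$ by (11). In the second, (13) gives
$$\mathcal D\psi=\nu'+1-2\nu-u+T=2-\gamma-u.$$
We have $\psi_1=0$ on $s=0$ and $\psi=0$ on $u=0$. The region meets the axis $v_1=0$ only if $a_1=w_1=0$, and then $\psi_1=-a_1$ there.

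**(M).** The first case is Lemma 7(a). For the second, $S'\le(2+\delta)/2<2$ gives $T(s)\ge s/2$. By (13) and $1-\gamma>3/8$,
$$\nu'(s)\ge\min(1-\gamma+s/8,\,1).$$
Thus $\psi_1=\nu(s)>h_1$ by Lemma 7(a).

For $\psi_2$, fix $s>0$ and start at the point with $u=T(s)$. If $T(s)\le t_0$, then $\psi_2=\omega(u)>h_2$ there. Otherwise $z=s$ there, and $\psi_2=\nu(z)>h_2$. As $v_2$ increases from this point, $\psi_2$ grows at rate one and $h_2$ at rate at most $3/4$.

### 4.2 The Single-Item Regions

We treat the region where only item 2 is bought. It is null if $a_1=0$, so assume $a_1>0$. With $r=v_2-P_2$, the region is $\{-w_1\le s\le0,\ r\ge0\}$. On it, $r_1=u=s+r$ and $r_2=r$. Put
$$\bar\omega(t)=\max\{\omega(t),-a_1\},\qquad B(s)=s-\gamma(e^s-1).$$
Then $B(0)=0$, $B(-w_1)=-a_1$, and $B'-B=1-\gamma-s$. Define
$$\psi_1=\min\{\xi(s),\bar\omega(s+r)\},\qquad\text{with }\xi(s)\text{ chosen so that}\quad\int_0^\infty\psi_1e^{-r}\,dr=B(s).\tag{15}$$

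We claim that $\xi(s)$ exists and that
$$\xi(s)\le(1-\gamma)s.\tag{16}$$
The integral in (15) is continuous and strictly increasing in $\xi$, and it tends to $-\infty$ with $\xi$. Convexity gives $\bar\omega(t)\ge(1-\gamma/2)t$, and therefore
$$\big((1-\gamma)s-\bar\omega(s+r)\big)_+\le\tfrac\gamma2(-s-r)_+.$$
At $\xi=(1-\gamma)s$, the integral is thus at least
$$(1-\gamma)s-\tfrac\gamma2(e^s-1-s)\ge B(s).$$
This proves the claim.

For $\xi\le0$ the integral increases in $\xi$ at rate at least $e^{-w_1}$, and it is Lipschitz in $s$. Hence $\xi$ and $\psi_1$ are Lipschitz. By inspection, $\xi(0)=0$ and $\xi(-w_1)=-a_1$.

Define $\psi_2$ by
$$\partial_r\psi_2-\psi_2=G:=2-\gamma-u-(\partial_s\psi_1-\psi_1),\qquad\psi_2(s,0)=0.\tag{17}$$
Let $r^*=\inf\{r\ge0:\bar\omega(s+r)>\xi(s)\}$, which is at most $w_1$. For almost every $s$, (15) gives
$$\int_0^\infty Ge^{-r}\,dr=1-\gamma-s-(B'-B)=0.$$
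Consequently $\psi_2(s,r)=-e^r\int_r^\infty G(s,t)e^{-t}dt$. For $r>r^*$, the quantity $G+r$ depends only on $s$. Hence $\psi_2$ has slope exactly one in $r$ there. In particular, it grows linearly.

**(F) and (C).** Equation (17) is conservation with equality. We have $\psi_1=-a_1$ on $v_1=0$, $\psi_1=0$ on $s=0$, and $\psi_2=0$ on $r=0$.

**(M).** For $s<0$, combine (16), Lemma 7(b), and $h_1\ge-a_1/2$:
$$\psi_1\le\max\big\{\min\{(1-\gamma)s,\omega(u)\},\,-a_1\big\}<h_1.$$
For $r<r^*$ there are two cases.

- Where $\psi_1=\omega(u)$, (11) gives $G=(2-\gamma-u)/2$.
- Where $\psi_1=-a_1>\omega(u)$, we have $u<0$ and so $u\le\omega(u)<-a_1$. Then $G=2-\gamma-u-a_1\ge2-\gamma$.

In both cases $G\ge(2-\gamma-r)/2$. Comparing (17) with (11) gives $\psi_2\ge\omega(r)>h_2$ for $0<r\le r^*$. At $r=0$ both $\psi_2$ and $h_2$ vanish. Beyond $r^*$, $\psi_2$ grows at rate one and $h_2$ at rate at most $3/4$. Thus $\psi_2>h_2$ for all $r>0$.

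### 4.3 The No-Sale Region

This region is $\{r_1,r_2\le0\}$. Put
$$\hat c_j=v_j-a_j-\omega(r_j),\qquad c_j=\max(\hat c_j,0).$$
Equivalently, $\psi_j=\min\{\omega(r_j),v_j-a_j\}$.

**(C) and (M).** On $r_j=0$ we have $v_j\ge w_j\ge a_j$, so $\psi_j=0$. In the interior, $\psi_j\le\omega(r_j)<h_j$ by Lemma 7(b).

**(F).** We check the form (1). The boundary condition is immediate. Since $\partial_jr_j=1$, (11) gives
$$\ell_j:=\hat c_j-\partial_j\hat c_j=v_j-a_j-\frac{\gamma+r_j}2.$$
The sets $\{\hat c_j=0\}$ are null, because $\omega'<1$ on $(-\infty,0]$. If both $\hat c_j$ are negative, the sum in (1) is zero. If both are positive, it equals
$$\ell_1+\ell_2=1+u-\frac{r_1+r_2}2\le1.$$

By symmetry, the remaining case is $\hat c_1>0>\hat c_2$. Since $v_1\le P_1+r_1$ and $r_1\le0$,
$$\ell_1\le1+\gamma(q_2-\tfrac12).$$
This suffices if $q_2\le1/2$. We show that the case cannot occur when $q_2>1/2$.

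In this region $r_2\le\min(v_2-w_2,0)$. If $v_2\ge w_2$, then $\hat c_2\ge v_2-a_2\ge0$. If $v_2\le w_2$, then $\omega'<1$ gives
$$\hat c_2\ge v_2-a_2-\omega(v_2-w_2)\ge-a_2-\omega(-w_2)=\frac{(1+\gamma)(1-q_2)-w_2}2.$$
When $q_2>1/2$, concavity of $1-e^{-w}$ gives $1-q_2\ge w_2/(2\ln2)$. Also $g(\gamma)>1/2$, while $g(1/2)=1$ and $g'\ge8$, so $\gamma>7/16$. Hence $1+\gamma>2\ln2$ and $\hat c_2\ge0$.

### 4.4 Assembling the Certificate

Almost every half-line parallel to axis $j$ changes region only where $x_j^a$ changes. By (C), $\psi_j$ is continuous there, so $c=v-a-\psi$ is admissible. Property (F) and Lemma 1 give condition 1 of Definition 3. Property (M) is condition 2. This proves Theorem 8. ∎

## 5 Markets with Cycles

In this section all bidders are two-item exponential bidders with mean one. The interest graph is arbitrary, and each item is wanted by at most $\Delta$ bidders. Let $n_L$ count the bidders lying on a cycle with at most $2L$ bidders. Let $\rho=77/80$.

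**Theorem 9 [Few Short Cycles].** *In any such market and for every integer $L\ge1$, the auction below is deterministic, feasible, DSIC, and IR. Its revenue is at least*
$$\mathrm{Rev}-26\,n\,\rho^{L-1}(1+L\ln\Delta)-2n_L.$$

**The Auction.** Exclude the $n_L$ bidders on short cycles. For the others, iterate (3) from $a^0_{ij}=0$:
$$b^t_{ij}=b_j(v_i;a^t_{ij'}),\qquad a^{t+1}_{ij}=\max_{k\ne i}b^t_{kj},$$
where $j'$ is bidder $i$'s other item. Put $\zeta_i=\max_j|a^L_{ij}-a^{L-1}_{ij}|$. Offer bidder $i$ the menu (7) at the costs $a_i^L$, with a surcharge of $2\zeta_i$ per item. She takes her smallest utility-maximizing set.

**Lemma 10 [Decay of Influence].** *The threshold $\tau_1$ is 2-Lipschitz in $a_2$, and the bid $b_1$ is 3-Lipschitz in $a_2$. If no cycle has at most $2L$ bidders, then*
$$\mathbb E|a^L_{ij}-a^{L-1}_{ij}|\le\rho^{L-1}(1+L\ln\Delta).$$

The proof is in Appendix A.

*Proof of Theorem 9.* Each excluded bidder pays at most 2 in expectation in any IR mechanism. The seller can simulate the excluded bidders' reports, so exclusion lowers the optimum by at most $2n_L$. We may therefore assume $n_L=0$. Then $a_i^L$ and $a_i^{L-1}$ depend only on $v_{-i}$, so the auction is DSIC and IR.

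*Feasibility.* Label bidder $i$'s items 1 and 2, and drop the index $i$. If she takes item 1, then
$$v_1-2\zeta>\tau_1(v_2-2\zeta;a^L)\ge\tau_1(v_2;a^L)\ge\tau_1(v_2;a^L_1,a^{L-1}_2)-2\zeta.$$
Thus $b^{L-1}_{i1}>a^L_{i1}=\max_{k\ne i}b^{L-1}_{k1}$. At most one bidder can satisfy this.

*Revenue.* Let $R_i\le2$ be her expected payment without the surcharge, given $v_{-i}$. With probability $e^{-4\zeta_i}$ both her values exceed $2\zeta_i$. On this event the excesses are again independent unit exponentials. Her expected payment is therefore at least $e^{-4\zeta_i}R_i\ge R_i-8\zeta_i$.

*Upper bound.* For $t\in\{L-1,L\}$, put
$$x^t_{ij}=\mathbf 1\{b^t_{ij}>a^L_{ij}\},\qquad\pi^t_{ij}=(a^L_{ij}+b^t_{ij})/2.$$
For any DSIC, IR mechanism $(x,p)$, (2) gives $\mathbb E[p_i-R_i]\le\mathbb E\sum_j\pi^L_{ij}(x_{ij}-x^L_{ij})$. Suppressing subscripts,
$$\pi^L(x-x^L)=\pi^{L-1}(x-x^{L-1})+(\pi^L-\pi^{L-1})(x-x^L)+\pi^{L-1}(x^{L-1}-x^L).$$
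The first term has a nonpositive sum over bidders, by the argument for (5). The second is at most $3\zeta_i/2$.

The third term is at most $v_{ij}$. Given all other values, it is positive only when $v_{ij}$ lies in an interval of length at most $2\zeta_i$. Since $ve^{-v}<1/2$, its conditional expectation is at most $\zeta_i$.

Hence $\mathrm{Rev}\le\sum_i\mathbb E[R_i+5\zeta_i]$. The gap is at most $13\sum_i\mathbb E[\zeta_i]$, and Lemma 10 completes the proof. ∎

## 6 Examples

Integrating over the regions of the menu and using (6) gives the profit term in (4) for a unit-mean bidder:
$$\Pi(a)=e^{-P_1}+e^{-P_2}+(\gamma+\delta)e^{-P}.$$
In particular, $\Pi(0,0)\approx0.83996$, and $\Pi(a_1,0)\to1/e$ as $a_1\to\infty$.

### 6.1 A Common Item with Private Add-Ons

Suppose that $n$ unit-mean exponential bidders each want a common item and one item that nobody else wants. Their bids $b$ for the common item are i.i.d., with
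$$\Pr[b>t]=\frac{e^{-t-1-\gamma}}{1-\gamma},$$
where $\gamma$ solves (6) at the costs $(t,0)$. The envelope theorem gives $\Pi(t,0)=1/e+\mathbb E(b-t)_+$. Formula (4) then becomes
$$\mathrm{Rev}=\frac ne+\int_0^\infty\big(1-\Pr[b\le t]^n\big)\,dt.$$
For two bidders, numerical quadrature gives about $1.563$. Separate Myerson auctions earn about $1.404$.

### 6.2 Dominant Strategies Bind

Let bidder 1 have unit-mean exponential values for items 1 and 2. Let bidder 2 want only item 1, with an exponential value $v$ of mean $\mu$. Her bid is $b=(v-\mu)_+$, which is zero with probability $\theta=1-1/e$. Theorem 8 and Myerson's payment identity give $\mathrm{Rev}=\mathbb E[b+\Pi(b,0)]$. Therefore
$$\lim_{\mu\to\infty}(\mathrm{Rev}-\mu/e)=\theta\,\Pi(0,0)+e^{-2}<0.667.$$

Now offer item 1 to bidder 2 at the price $\mu$. Simultaneously offer bidder 1 all remaining items for a fee of $4/3$. This mechanism is Bayesian incentive compatible and interim IR. Its revenue minus $\mu/e$ is
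$$\tfrac43\Pr\big[\theta v_{11}+v_{12}\ge\tfrac43\big]=\frac43\cdot\frac{e^{-4/3}-\theta e^{-4/(3\theta)}}{1-\theta}>0.677.$$
Flows that ignore $v_{-i}$ also bound Bayesian revenue. For large $\mu$, no such flow can certify the DSIC optimum of this market.

### 6.3 Sparse Random Markets

Let each of $n$ unit-mean exponential bidders want an independent, uniformly random, publicly known pair of items. Suppose that $n/m$ tends to a positive constant.

The expected number of cycles with $k$ bidders is at most $(2n/(m-1))^k$. For $L=\lceil\sqrt{\ln n}\rceil$, this gives $\mathbb E[n_L]\le n^{o(1)}$. Since $\Delta\le n$, the loss in Theorem 9 is $o(n)$ with high probability.

With high probability, $\Omega(n)$ items are wanted. Offering each of them to one bidder at price 1 earns $\Omega(n)$. The auction of Theorem 9 therefore earns a $1-o(1)$ fraction of the optimal DSIC revenue, with high probability over the market.

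## 7 Closing Remarks

For acyclic markets of two-item exponential and regular one-item bidders, both the optimal auction and its certificate depend on a bidder's rivals only through the best rival bid on each of her items. These markets give exact benchmarks of any size for learned auctions and learned certificates.

Theorem 5 allows any number of items per bidder, but the only multi-item bidder for whom we have constructed midpoint certificates has two i.i.d. exponential values. It is open which other distributions admit them. The exact optimum for exponential bidders on a cycle is also open, starting with two bidders who want the same two items.

## A Proofs

**Proof of Lemma 6.** For fixed $\gamma\in(0,1)$, the map $w\mapsto w-\gamma(1-e^{-w})$ is an increasing bijection of $[0,\infty)$. The resulting $w_j$ is nondecreasing in $\gamma$, so $q_1+q_2$ is nonincreasing in $\gamma$. The function $g$ increases from $-\infty$ to $\infty$, with
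$$g'=(1-\gamma)^{-2}+\gamma^{-2}\ge8.$$
Hence the solution exists and is unique. The range of $\gamma$ follows from $0<g(\gamma)\le2$, $g(1/2)=1$, and $g((\sqrt5-1)/2)=2$. Similarly, $g(\gamma)\le1+q_1$ gives $\gamma\le1/2+q_1/8$. This is the inequality $1-q_1/4\le2(1-\gamma)$.

Differentiating (6) gives the nonsingular system
$$1=d_1\dot w_1-(1-q_1)\dot\gamma,\qquad0=d_2\dot w_2-(1-q_2)\dot\gamma,\qquad g'\dot\gamma=-q_1\dot w_1-q_2\dot w_2.$$
The solution is therefore smooth, and
$$\varepsilon_1=\frac{q_1/d_1}{g'+\sum_jq_j(1-q_j)/d_j}\le\frac{q_1}{d_1g'}.$$
This proves (8), because $d_j>3/8$.

Since $\gamma^2\le1-\gamma$,
$$(1-\gamma)g'=\frac1{1-\gamma}+\frac{1-\gamma}{\gamma^2}\ge\frac{2-\gamma}{1-\gamma}.$$
As $d_1\ge1-\gamma$, we obtain $\varepsilon_1\le q_1(1-\gamma)/(2-\gamma)$. Thus $\dot P\ge1/(2-\gamma)$, strictly when $a_1>0$. Also $\dot P_1=\dot P-\dot w_2\ge\dot P$.

Finally, $d_1\ge1-q_1$ gives $(1-q_1)\varepsilon_1\le q_1/8$. Therefore
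$$(1-q_1/4)\,\dot w_1\ge\frac{(1-q_1/4)(1-q_1/8)}{1-\gamma q_1}>1.$$
In particular, $\dot P_2=\dot P-\dot w_1<0$. ∎

**Proof of Lemma 10.** Let a prime denote $\partial/\partial a_2$. By (8) with the items exchanged,
$$P'=1-\varepsilon_2,\qquad|w_1'|\le\varepsilon_2,\qquad|P_1'|=|(\gamma q_2)'|\le q_2(\varepsilon_2+\gamma/d_2)\le2.$$
Thus $\tau_1$ is 2-Lipschitz in $a_2$. Since $\dot\tau_1\ge2/3$, the bid is 3-Lipschitz in $a_2$.

*Step 1: one bidder.* We claim that, for fixed $a_2$,
$$\mathbb E\big[\,|b_1'|\ \big|\ b_1\big]\le\rho.\tag{18}$$
On $\{b_1=0\}$ the derivative vanishes almost surely. On $\{b_1>0\}$, change variables by $v_1=\tau_1(v_2;b_1,a_2)$. The pair $(b_1,v_2)$ has density $\dot\tau_1e^{-\tau_1-v_2}$, and $|b_1'|=|\tau_1'|/\dot\tau_1$.

The threshold equals $P_1$, $P-v_2$, and $w_1$ on the intervals $[0,w_2]$, $[w_2,P_2]$, and $[P_2,\infty)$ of $v_2$. The integrals of $e^{P-\tau_1-v_2}$ over these intervals are $e^{w_2}-1$, $\delta$, and $1$. So the conditional expectation in (18) equals
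$$\frac{(e^{w_2}-1)|P_1'|+\delta P'+|w_1'|}{(e^{w_2}-1)\dot P_1+\delta\dot P+\dot w_1}.$$
We use $3/5<\delta<5/3$ and $d_j\ge1-q_j$. The numerator is at most
$$\delta+(1-\delta)\varepsilon_2+(1-q_2)\varepsilon_2+\gamma\le\delta+\tfrac2{15}+\tfrac18+\tfrac58<\delta+\tfrac9{10}.$$
The denominator is at least
$$\delta-\delta\varepsilon_1+\dot w_1\ge\delta+\frac{1-q_1/8-5q_1/24}{1-\gamma q_1}\ge\delta+1.$$
The ratio is at most $(5/3+9/10)/(8/3)=77/80$.

*Step 2: the tree.* The message $a^L_{ij}$ is computed from a tree of bidders of depth at most $L$. These bidders are distinct, since otherwise there would be a cycle with at most $2L$ bidders.

Condition on the bidders at depth $L$, and let $Y$ be their largest bid, or zero if there are none. There are at most $\Delta^L$ such bids, each bounded by an independent unit exponential. Hence $\mathbb E[Y]\le1+L\ln\Delta$.

Multiply these bids by $\theta\in[0,1]$ and propagate the messages. The root message is a Lipschitz function of $\theta$. It equals $a^{L-1}_{ij}$ at $\theta=0$ and $a^L_{ij}$ at $\theta=1$. For each fixed $\theta\in(0,1)$, almost surely no type lies on a curve where its bid changes branch, and no positive bids tie. The chain rule therefore applies.

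We show by induction that a cost message $A$ lying $k$ bidder layers above the scaled bids satisfies
$$\mathbb E\big[\,|\partial_\theta A|\ \big|\ A\big]\le\rho^kY.$$
This is clear for $k=0$. Let $b=b_1(v;A)$ be the bid of a bidder who receives $A$. Her type $v$ is independent of $(A,\partial_\theta A)$. Hence (18) gives
$$\mathbb E\big[\,|\partial_\theta b|\ \big|\ b,A\big]\le\rho\,\mathbb E\big[\,|\partial_\theta A|\ \big|\ A\big]\le\rho^{k+1}Y.$$
The next cost message is a maximum of such bids from independent subtrees. Its derivative is that of the highest bid, or zero if no bid is positive. Conditioning on all these bids shows that it obeys the same bound.

Take $k=L-1$, integrate over $\theta$, and average over $Y$. ∎
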